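# The Charging Energy Law for Gap Formation Probabilities: A Sharp Lower Bound, Counterexamples and Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the rule, advanced on electrostatic grounds by Chen and Manning, that the free energy needed to empty an open interval $J$ of eigenvalues is proportional to the square of their mean number in $J$. For every $\beta>0$, every matrix size and every weight on the line, we prove that this free energy is at least $\beta[Q(Q-1)/2C-\frac32Q\ln Q-6Q]$. Here $Q\ge1$ is the mean charge of a compact subinterval of $J$, and $C$ is its capacitance relative to the complement of $J$. Examples show that the leading coefficient is optimal, that for $\beta>2$ so is the order of the error, and that the rule itself fails in both directions for general weights. For convex potentials we prove the rule up to absolute constants whenever $J$ holds, on average, at least $\max(24,2/\beta)$ eigenvalues and at most half of the total.

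## 1. Introduction

To open a gap in the spectrum of a random matrix is to charge a capacitor, and one expects the cost to be quadratic in the charge removed. We ask how much of this picture holds when the confining potential is not specified and no limit is taken.

Let $\beta>0$, and let $N$ eigenvalues have a joint law proportional to

$$
e^{-W(x)}\prod_{i=1}^N d\mu(x_i),\qquad W(x):=-\beta\sum_{i<j}\ln|x_i-x_j|. \tag{1}
$$

The *weight* $\mu$ is any $\sigma$-finite Borel measure on $\mathbf R$ for which Eq.(1) can be normalized. It may have atoms and may depend on $N$. When $d\mu=e^{-u(x)}dx$ we call $u$ the potential.

Throughout, $J=(a,b)$ is an open interval or half-line and $n(J)$ is the number of eigenvalues in it. The gap formation probability, its free energy and the mean charge are

$$
E_\beta[J]:=\mathbb P(n(J)=0),\qquad \delta F[J]:=-\ln E_\beta[J],\qquad \mathcal N[J]:=\mathbb E\,n(J).
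$$

In their study of the Laguerre ensemble, Chen and Manning [1, Eq.(6)] identify $\delta F$ for a large interval with a charging energy $Q^2/2C$, and arrive at

$$
\delta F[J]\propto\mathcal N[J]^2. \tag{2}
$$

They support this by examples and by a screening argument (see also [2]), and remark that they know no general proof.

Related electrostatic arguments go back to Dyson [3] and are developed in [4]. For the three universal scaling limits much is now proved. Valkó and Virág [5] treated the bulk, Ramírez, Rider and Zeitouni [6] treated the hard edge, and Liu and Zhang [7] obtained all three expansions with their constant terms.

At finite $N$, Ledoux and Rider [8] bound the tails of the extreme Hermite and Laguerre eigenvalues. The local laws of [9,10] require a smooth potential and a regular equilibrium density. For convex potentials the closest work is that of Johnston [11], who uses log-concavity to bound the tail of a spacing with a prescribed index. We are not aware of an earlier sharp form of Eq.(2) for arbitrary weights, or of a two-sided form uniform over convex potentials.

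To state the results, put

$$
\zeta(x):=\frac{x-a}{b-x},\qquad \theta(x):=\ln\zeta(x)\quad(x\in J),\qquad G(v):=\ln\coth\frac{|v|}4,
$$

omitting from $\zeta$ any factor that contains an infinite endpoint. Then $G(\theta(x)-\theta(x'))$ is the Green function of the plane slit along $\mathbf R\setminus J$. For a compact interval $K\subset J$ of positive length, define the capacitance $C$ by

$$
\frac1C:=\min_\rho\iint G(\theta(x)-\theta(x'))\,d\rho(x)\,d\rho(x'), \tag{3}
$$

where $\rho$ runs over probability measures on $K$.

**Theorem 1.** *For every $\beta>0$, every $N$ and every weight, if $Q:=\mathcal N[K]\ge1$ then*

$$
\delta F[J]\ \ge\ \beta\left[\frac{Q(Q-1)}{2C}-\frac32\,Q\ln Q-6Q\right]. \tag{4}
$$

The capacitance diverges as $K$ fills $J$, so Eq.(4) does not imply Eq.(2). The next result shows that the leading term cannot be improved and that $K$ cannot be replaced by $J$.

**Theorem 2.** *(a) Fix $\beta$, $J$ and $K$. For every $N\ge2$ there is a weight with $N-1\le Q\le N$ and*

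$$
\delta F[J]\le\frac{\beta Q^2}{2C}+(2-\beta)\,Q\ln Q+O(Q), \tag{5}
$$

*where the implied constant depends only on $\beta,J,K$.*

*(b) Let $J=(0,\infty)$, and fix $\beta$, $N$ and $p_1,\dots,p_N\in(0,1)$. There are weights for which $(\mathcal N[J],\delta F[J])$ is arbitrarily close to $\big(\sum p_k,\ -\sum\ln(1-p_k)\big)$.*

*In both parts the weight may be taken to have a real-analytic potential.*

By (b), $\delta F[J]$ can be as small as $(1+o(1))\mathcal N[J]$ with $\mathcal N[J]$ arbitrarily large, as in a fluid with short-ranged forces. It can also be arbitrarily large while $\mathcal N[J]$ stays near any given value in $[1,N/2]$. Convexity excludes both possibilities.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $u$ be convex on an open interval and $+\infty$ outside it, and suppose that $\mathcal N[J]\ge\max(24,2/\beta)$. Then*

$$
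\delta F[J]\ge c_1\,\beta\,\mathcal N[J]^2. \tag{6}
$$

*If also $\mathcal N[J]\le N-16$, then*

$$
\delta F[J]\le \frac{c_2\,\beta\,\mathcal N[J]^2}{(1-\mathcal N[J]/N)^2}. \tag{7}
$$

No smoothness or strict convexity is required, and $J$ may lie in the bulk or at an edge of either kind. The Laguerre potential $x-\alpha\ln x$ is included for all $\alpha\ge0$, however $\alpha$ depends on $N$.

Section 2 bounds $\delta F$ by means of a cost in which the weight does not appear. Section 3 evaluates this cost and proves Theorem 1. The examples are in Section 4, convex potentials in Section 5 and conclusions in Section 6. An approximation argument and two estimates are given in the appendices.

## 2. Elimination of the Confining Potential

A *configuration* is a set of $N$ real numbers. For configurations $x,y$, with counting measures $n_x,n_y$, define

$$
h(t):=n_y(-\infty,t]-n_x(-\infty,t],\qquad
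D(x,y):=\iint_{s<t}\binom{|h(t)-h(s)|}{2}\frac{ds\,dt}{(t-s)^2}.
$$

We shall prove the following. *If $g\ge0$ is measurable and $g(y)\le D(x,y)$ for all $y$ and all $x$ disjoint from $J$, then*

$$
\delta F[J]\ge\beta\,\mathbb E\,g. \tag{8}
$$

The argument uses the sequential monotone coupling, which Gozlan, Roberto, Samson and Tetali [12] employ to prove discrete Prékopa–Leindler inequalities. It also exchanges level sets of two height functions, in the spirit of Sheffield's cluster swapping [13].

### 2.1 The Coupling

By Appendix A it suffices to treat a weight with finite support $t_1<\dots<t_M$. We may assume $E_\beta[J]>0$. A configuration is now a string of zeros and ones, with energy

$$
U(x):=W(x)-\sum_{t\in x}\ln\mu\{t\}.
$$

For a random configuration $X$ with Shannon entropy $S(X)$, put $\mathcal F(X):=\mathbb E\,U(X)-S(X)$.

Let $Y$ have the law (1), and let $X$ have that law conditioned on $n(J)=0$. By the Gibbs variational principle, $Y$ minimizes $\mathcal F$ among random $N$-point configurations, and

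$$
\delta F[J]=\mathcal F(X)-\mathcal F(Y).
$$

Let $p_k$ be the conditional probability that $X_k=1$ given $X_1,\dots,X_{k-1}$, and define $q_k$ similarly for $Y$. Using independent uniform variables $\xi_k\in(0,1)$, generate both strings from left to right by

$$
X_k=\mathbf 1\{\xi_k<p_k\},\qquad Y_k=\mathbf 1\{\xi_k<q_k\}.
$$

The height $h_k=\sum_{j\le k}(Y_j-X_j)$ satisfies $h_0=h_M=0$. At step $k$ it cannot fall if $q_k\ge p_k$, and it cannot rise otherwise. Set $\ell_k=h_{k-1}+\frac12$ in the first case and $\ell_k=h_{k-1}-\frac12$ in the second. This is the only half-integer level that can be crossed at step $k$, and it is determined by the earlier steps.

For each half-integer $\ell$ with $|\ell|\le N+\frac12$, define a hybrid string by

$$
Y^\ell_k:=\begin{cases}X_k,&\ell_k=\ell,\\ Y_k,&\ell_k\ne\ell.\end{cases}
$$

It differs from $Y$ exactly at the crossings of $\ell$, so

$$
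\sum_{j\le k}(Y_j-Y^\ell_j)=\mathbf 1\{h_k>\ell\}-\mathbf 1\{0>\ell\}. \tag{9}
$$

In particular $Y^\ell$ has $N$ points, and hence $\mathcal F(Y^\ell)\ge\mathcal F(Y)$.

### 2.2 The Entropic Contribution

Write $H(p)=-p\ln p-(1-p)\ln(1-p)$. The chain rule gives $S(X)=\sum_k\mathbb E H(p_k)$ and $S(Y)=\sum_k\mathbb E H(q_k)$. The past of $Y^\ell$ is a function of the joint past of $X$ and $Y$, and further conditioning lowers entropy. Therefore

$$
S(Y^\ell)\ge\sum_k\mathbb E\big[H(p_k)\mathbf 1\{\ell_k=\ell\}+H(q_k)\mathbf 1\{\ell_k\ne\ell\}\big].
$$

Subtracting $S(Y)$ and summing over $\ell$, we obtain

$$
\sum_\ell\big[S(Y^\ell)-S(Y)\big]\ge S(X)-S(Y). \tag{10}
$$

### 2.3 The Interaction Energy

We next show that

$$
U(X)-U(Y)-\sum_\ell\big[U(Y^\ell)-U(Y)\big]=\beta D(X,Y). \tag{11}
$$

Since $\sum_\ell(Y_k^\ell-Y_k)=X_k-Y_k$, the terms containing $\mu$ cancel. For the interaction, take $v<v'$ and let $R\to\infty$ in

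$$
\int_{-R}^{v}ds\int_{v'}^{R}\frac{dt}{(t-s)^2}=-\ln(v'-v)+\ln\frac R2+o(1).
$$

Summation over pairs of points gives

$$
\frac{W(x)}\beta=\iint_{-R<s<t<R}\binom{n_x(s,t]}2\frac{ds\,dt}{(t-s)^2}-\binom N2\ln\frac R2+o(1).
$$

Fix $s<t$, and write $n_Y(s,t]=n$ and $n_X(s,t]=n\pm m$ with $m\ge0$. By Eq.(9), exactly $m$ hybrids have $n\pm1$ points in $(s,t]$, and the others have $n$. Eq.(11) now follows from the identity

$$
\binom{n\pm m}2-\binom n2-m\left[\binom{n\pm1}2-\binom n2\right]=\binom m2 .
$$

Combining Eqs.(10) and (11),

$$
\delta F[J]\ge\beta\,\mathbb E D(X,Y)+\sum_\ell\big[\mathcal F(Y^\ell)-\mathcal F(Y)\big]\ge\beta\,\mathbb E\,g(Y),
$$

which is Eq.(8).

## 3. The Charging Energy

Let $x$ be disjoint from $J$. Select any $n\ge2$ of the points of $y$ lying in $J$, say $y_1<\dots<y_n$, and put $\theta_i=\theta(y_i)$. We bound $D(x,y)$ from below in terms of the $\theta_i$ alone.

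### 3.1 The Level Sets

The measure $\omega=ds\,dt/(t-s)^2$ is invariant under real Möbius maps. Write $\zeta=e^\theta$ on $J$ and $\zeta=-e^\tau$ outside its closure. In these coordinates the density of $\omega$ depends only on the coordinate difference $v$. It is

$$
k(v):=\frac1{4\sinh^2(v/2)}
$$

when both points are in $J$ or both are outside, and $1/(4\cosh^2(v/2))$ otherwise. We also need

$$
L(v):=-\ln(1-e^{-|v|})=\int_0^\infty(r-|v|)_+\,k(r)\,dr. \tag{12}
$$

On $J$ the function $h$ is nondecreasing, with a unit jump at each point of $y$. The sets $A_i:=\{t:h(t)\ge h(y_i)\}$ thus correspond to distinct levels, and $A_i\cap J=\{\theta\ge\theta_i\}$.

If $i<j$, $s\in A_j$ and $t\notin A_i$, then both $h(y_i)-\frac12$ and $h(y_j)-\frac12$ lie between $h(t)$ and $h(s)$. The binomial coefficient in $D$ counts pairs of such levels, so

$$
D(x,y)\ge\sum_{i<j}\omega(A_j\times A_i^c). \tag{13}
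$$

Keeping only the part in $J\times J$ gives a first bound, which will be used in Section 5:

$$
D(x,y)\ge\sum_{i<j}L(\theta_j-\theta_i). \tag{14}
$$

### 3.2 The Counter Charges

The sharp constant requires the rest of Eq.(13). We may assume that $J$ is bounded and that its endpoints are not in $x\cup y$. Otherwise we exhaust $J$ by such intervals; the differences $\theta_j-\theta_i$ converge, and Eq.(17) below passes to the limit.

Let $B_i$ be $A_i\setminus J$ in the coordinate $\tau$. It contains all large positive $\tau$ and no large negative $\tau$. Define $\tau_i$ by

$$
\int(\mathbf 1_{B_i}-\mathbf 1_{[\tau_i,\infty)})\,d\tau=0,
$$

so that $\tau_1\le\dots\le\tau_n$. Replacing each $B_i$ by $[\tau_i,\infty)$ does not increase any term in Eq.(13), for two reasons.

First, the mixed parts of the $(i,j)$ term are the integral of an increasing function of $\tau$ over $B_i^c$ and the integral of a decreasing function over $B_j$. Neither is increased by the replacement.

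Second, the part with both points outside $J$ is

$$
\int k(v)\,\big|\{\tau\in B_j:\tau-v\notin B_i\}\big|\,dv .
$$

The length here is at least

$$
\left(\int[\mathbf 1_{B_j}(\tau)-\mathbf 1_{B_i}(\tau-v)]\,d\tau\right)_+=(v-\tau_j+\tau_i)_+,
$$

which is its value for half-lines.

If two of the $\tau_i$ coincide the resulting lower bound is infinite, so we take them to be distinct. Put $\zeta_i=e^{\theta_i}$ and $\eta_i=-e^{\tau_i}$. After the replacement, $A_i^c$ is the interval $(\eta_i,\zeta_i)$ of the $\zeta$-line, and the $(i,j)$ term equals

$$
\ln\frac{(\zeta_j-\eta_i)(\zeta_i-\eta_j)}{(\zeta_j-\zeta_i)(\eta_i-\eta_j)}
=\langle\delta_{\zeta_i}-\delta_{\eta_i},\ \delta_{\zeta_j}-\delta_{\eta_j}\rangle , \tag{15}
$$

where $\langle\nu,\nu'\rangle:=-\iint\ln|s-t|\,d\nu(s)\,d\nu'(t)$. Each selected eigenvalue has acquired a counter charge outside $J$. Sums of such cross-ratio terms are familiar from Bagby's work on plane condensers [14].

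The balayage $\hat\delta_i$ of $\delta_{\zeta_i}$ onto the negative axis is the probability measure

$$
\kappa(\tau-\theta_i)\,d\tau,\qquad \kappa(v):=\frac1{2\pi\cosh(v/2)}.
$$

By the Poisson formula in the variable $\sqrt\zeta$, the logarithmic potential of $\delta_{\zeta_i}-\hat\delta_i$ is

$$
\ln\left|\frac{\sqrt\zeta+\sqrt{\zeta_i}}{\sqrt\zeta-\sqrt{\zeta_i}}\right|.
$$

It vanishes on the negative axis and equals $G(\theta-\theta_i)$ at $\zeta=e^\theta$. With $f_i:=\hat\delta_i-\delta_{\eta_i}$, the expression (15) is therefore $G(\theta_j-\theta_i)+\langle f_i,f_j\rangle$.

In Appendix B we show that

$$
\sum_{i\ne j}\langle f_i,f_j\rangle\ge-n\ln n-11n. \tag{16}
$$

Consequently

$$
D(x,y)\ge\sum_{i<j}G(\theta_j-\theta_i)-\frac12n\ln n-\frac{11}2n. \tag{17}
$$

### 3.3 The Lower Bound on the Free Energy

Now select all the points of $y$ in $K$. Appendix C gives

$$
\sum_{i<j}G(\theta_j-\theta_i)\ge\frac{n(n-1)}{2C}-n\ln n-\frac n2. \tag{18}
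$$

The resulting bound on $D$ is trivially true for $n=0,1$ as well. Applying Eq.(8) to its positive part, with $n=n(K)$, we find

$$
\delta F[J]\ge\beta\,\mathbb E\left[\frac{n(n-1)}{2C}-\frac32n\ln n-6n\right].
$$

Insert the inequality $n\ln n\le n\ln Q+n(n-Q)/Q$. The coefficient of $\mathbb E n^2$ becomes $\frac1{2C}-\frac3{2Q}$. If this is nonnegative, Eq.(4) follows from $\mathbb En^2\ge Q^2$. If it is negative, then $Q(Q-1)/2C\le3Q/2$, so the right side of Eq.(4) is negative and there is nothing to prove. This establishes Theorem 1. ∎

### 3.4 A Comparison With the Laguerre Ensemble

Selecting instead all $n=n(J)$ points in $J$, Eqs.(8) and (17) give, for every weight,

$$
\delta F[J]\ge\beta\,\mathbb E\left[\sum_{i<j}G(\theta_j-\theta_i)-\frac12n\ln n-\frac{11}2n\right]. \tag{19}
$$

As a consistency check, not used below, we evaluate the continuum analogue of the first term at the Laguerre hard edge. Take $J=(-\infty,t)$ and the fluid density $\sigma(x)=(\pi\beta)^{-1}\sqrt{2\beta N/x}$ for $x>0$. Its charge in $J$ is $\mathcal N=2\sqrt s/\pi\beta$, where $s=2\beta Nt$. With $x=t\sin^2\phi$ we have

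$$
\sigma\,dx=\mathcal N\cos\phi\,d\phi,\qquad G=4\sum_{j\ \mathrm{odd}}\frac{\cos j\phi\,\cos j\phi'}{j}.
$$

Only $j=1$ contributes, and

$$
\frac\beta2\iint G\,\sigma\sigma=\frac{\beta\pi^2\mathcal N^2}{8}=\frac{s}{2\beta}.
$$

This is the leading term of $\delta F$ found in [1] and proved in [6].

## 4. Two Families of Examples

### 4.1 Weights Attaining the Charging Energy

A real Möbius map changes $e^{-W}$ only by a product of one-body factors, which can be absorbed in the weight. Using a map with its pole in $J\setminus K$, we may therefore work with disjoint compact intervals $K'$ and $K''$ in place of $K$ and the complement of $J$ on the projective line. Let $d>0$ be the distance between them.

Transport the minimizer in Eq.(3) and its balayage to measures $\rho$ on $K'$ and $\hat\rho$ on $K''$. Both have finite energy, and hence no atoms. The energy of a neutral measure is Möbius invariant, so

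$$
\langle\rho-\hat\rho,\rho-\hat\rho\rangle=1/C.
$$

Cut $N\rho$ into $N$ unit masses $\rho_i$ on consecutive subintervals, and cut $N\hat\rho$ into $\hat\rho_i$ in the same way. Choose independent points $a_i\sim\rho_i$ and $b_i\sim\hat\rho_i$, and let $\mathsf M$ be the matrix with entries $1/(b_j-a_i)$. Cauchy's determinant formula gives

$$
\mathbb E\big[-\ln|\det\mathsf M|\big]=\frac{N^2}{2C}-\frac12\sum_i\big[\langle\rho_i,\rho_i\rangle+\langle\hat\rho_i,\hat\rho_i\rangle\big].
$$

A unit mass on an interval of length $l$ has energy at least $-\ln l$. By concavity of the logarithm, $\sum_i\langle\rho_i,\rho_i\rangle\ge N\ln(N/|K'|)$, and similarly for the $\hat\rho_i$. We can thus fix distinct points, avoiding the endpoints of $K',K''$ and the image of infinity, such that

$$
-\ln|\det\mathsf M|\le\frac{N^2}{2C}-N\ln N+O(N). \tag{20}
$$

Put $P(z)=\prod_i(z-a_i)$ and $\varepsilon=d^\beta/(2N^2)$. Define a weight on these $2N$ points by

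$$
\mu\{a_i\}=|P'(a_i)|^{-\beta},\qquad\mu\{b_j\}=\varepsilon\,|P(b_j)|^{-\beta}.
$$

Every configuration arises from $\{a_1,\dots,a_N\}$ by exchanging the $a_i$ with $i\in S$ for the $b_j$ with $j\in T$, where $|S|=|T|=r$. Write the Vandermonde determinant in the Lagrange basis $P(z)/[(z-a_i)P'(a_i)]$. This shows that the exchange multiplies the probability by

$$
\varepsilon^r\,|\det\mathsf M_{S,T}|^\beta .
$$

Relabel the points indexed by $S$ and $T$ in order of increasing distance from the gap between $K'$ and $K''$. For $i<j$ we then have $|a_i-a_j|\le|b_i-a_j|$ and $|b_i-b_j|\le|a_i-b_j|$. Cauchy's formula therefore gives $|\det\mathsf M_{S,T}|\le d^{-r}$.

The total relative weight of the configurations with $r$ exchanges is thus at most

$$
\binom Nr^2(2N^2)^{-r}\le \frac{2^{-r}}{r!}.
$$

The mean number of exchanges is at most $\frac12e^{1/2}<1$, so $N-1<Q\le N$. All the relative weights sum to less than $2$, so

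$$
E_\beta[J]\ge\tfrac12\,\varepsilon^N|\det\mathsf M|^\beta .
$$

Together with Eq.(20), this yields Eq.(5).

### 4.2 Weights Violating the Quadratic Law

Take $J=(0,\infty)$ and

$$
\mu=\sum_{k=1}^N R^{-\beta(k-1)^2/2}\big[p_k\,\delta_{R^k}+(1-p_k)\,\delta_{-R^k}\big],\qquad R\to\infty .
$$

Consider a configuration with absolute values $R^{k_1}\le\dots\le R^{k_N}$. Its Vandermonde determinant is asymptotic in modulus to a constant times $R^{\sum(i-1)k_i}$. The constant is $1$ when the $k_i$ are distinct. The total power of $R$ in the weight of the configuration is

$$
\beta\sum_i\left[(i-1)k_i-\frac{(k_i-1)^2}2\right]=\text{constant}-\frac\beta2\sum_i(k_i-i)^2 .
$$

Only the configurations with $k_i=i$ survive. In the limit their signs are independent, the $k$th being positive with probability $p_k$. Hence $\mathcal N[J]\to\sum p_k$ and $E_\beta[J]\to\prod(1-p_k)$.

In both constructions the weight, in the original coordinate, has finitely many atoms, none at an endpoint of the intervals concerned. Convolution with a sufficiently narrow Gaussian changes the mean charges and $\delta F[J]$ arbitrarily little, and produces a real-analytic potential. This completes the proof of Theorem 2. ∎

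## 5. Convex Potentials

The eigenvalues in Section 4.2 are spread over many scales. Under a convex potential, most of a block of consecutive eigenvalues occupies a single scale, as we now show. The eigenvalues outside an interval add to $u$ the terms $-\beta\ln|x-x_j|$, which are convex on that interval. Conditioning on them therefore preserves convexity.

### 5.1 The Length Scale of a Block

Consider $m\ge\max(2,1/\beta)$ eigenvalues in a convex potential $V$, with partition function $Z=\int_{\mathbf R^m}e^{-W-\sum V(x_i)}dx$. Finiteness of $Z$ implies that $V$ is bounded below and has bounded sublevel sets. Normalize so that $\inf V=0$.

Let $w$ be the length of the interval $\{V\le\beta m\}$. The length of $\{V\le t\}$ is positive and concave in $t>0$, so

$$
|\{V\le t\}|\le w\max(1,t/\beta m). \tag{21}
$$

Define

$$
\Lambda:=\beta\sum_{i<j}\ln^+\frac{w}{|x_i-x_j|}+\frac14\sum_iV(x_i),\qquad
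\gamma:=m+\beta\binom m2\le\frac32\beta m^2 .
$$

From Eq.(21) and the inequality $\max(1,v)\le e^{v/2}$ for $v\ge0$,

$$
|x_i-x_j|\le w\exp\left[\frac{V(x_i)+V(x_j)}{2\beta m}-\ln^+\frac w{|x_i-x_j|}\right].
$$

Eq.(21) also gives $\int e^{-V/4}dx\le w(1+4/\beta m)$. Multiplying over pairs and integrating,

$$
Z\le Z\,\mathbb Ee^\Lambda\le w^{\beta\binom m2}\left(\int e^{-V/4}dx\right)^m\le w^\gamma e^{4/\beta}\le w^\gamma e^{4\beta m^2}. \tag{22}
$$

In the other direction, let $I$ be an interval on which $V\le v$. By Jensen's inequality and $\int_0^1\!\int_0^1\ln|s-t|\,ds\,dt=-\frac32$, the contribution of $I^m$ to $Z$ is at least

$$
|I|^\gamma\exp\left(-mv-\tfrac34\beta m^2\right). \tag{23}
$$

Eqs.(22) and (23) imply

$$
\mathbb P(\text{all }m\text{ points lie in }I)\ge(|I|/w)^\gamma\,e^{-mv-5\beta m^2}. \tag{24}
$$

With $I=\{V\le\beta m\}$ they also imply $\mathbb Ee^\Lambda\le e^{6\beta m^2}$. Call a configuration *regular* if $\Lambda\le7\beta m^2$. By Markov's inequality,

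$$
\mathbb P(\text{not regular})\le e^{-\beta m^2}\le e^{-m}. \tag{25}
$$

Since $\binom r2\ge r^2/4$ for $r\ge2$, a regular configuration has the following two properties:

$$
\sum_iV(x_i)\le28\beta m^2,\qquad\text{any }r\ge2\text{ of its points span a length}\ \ge w\,e^{-28m^2/r^2}. \tag{26}
$$

### 5.2 The Lower Bound

Condition on the eigenvalues outside $J$, and suppose that $m=n(J)\ge m_0:=\max(12,1/\beta)$. Section 5.1 applies to the eigenvalues inside $J$, which are regular with conditional probability at least $\frac12$.

In a regular configuration at least $m/2$ points have $V\le56\beta m$. By Eq.(21) they lie in an interval of length $56w$. From these points form three successive groups, each of size $r=\lfloor m/6\rfloor\ge\max(2,m/12)$. By Eq.(26) the two outer groups each span at least $cw$, where $c>0$ is absolute.

For $x<x'$ in the middle group it follows that

$$
\theta(x')-\theta(x)=\ln\left(1+\frac{x'-x}{x-a}\right)+\ln\left(1+\frac{x'-x}{b-x'}\right)\le2\ln\left(1+\frac{56}c\right).
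$$

The sum in Eq.(14), taken over all the points in $J$, is then at least $c'm^2$ with $c'>0$ absolute. Eq.(8) gives

$$
\delta F[J]\ge\frac{c'\beta}2\,\mathbb E\big[n(J)^2\,\mathbf 1\{n(J)\ge m_0\}\big]\ge\frac{c'\beta}2\big(\mathcal N[J]^2-m_0^2\big).
$$

As $\mathcal N[J]\ge2m_0$, we obtain Eq.(6).

### 5.3 The Upper Bound

Write $\mathcal N=\mathcal N[J]$, and set

$$
m=\min(N,\lceil2\mathcal N\rceil),\qquad B=m-\mathcal N,\qquad r=\lfloor B/8\rfloor .
$$

Then $\beta m\ge1$, $B\ge\min(\mathcal N,N-\mathcal N)\ge16$ and $r\ge\max(2,B/16)$.

Call *inner* the $m$ eigenvalues nearest the midpoint of $J$. If $J$ is a half-line, take instead the $m$ furthest in its direction. Given the other eigenvalues, the inner ones are confined to an interval on which their potential $V$ is convex, so Section 5.1 applies.

Let $\Omega$ be the event that $n(J)\le\mathcal N+B/2$ and the inner configuration is regular. By Markov's inequality and Eq.(25),

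$$
\mathbb P(\Omega)\ge\frac B{2m}-e^{-m}\ge\frac1m .
$$

On $\Omega$ every eigenvalue in $J$ is inner, and at least $B/2$ inner eigenvalues lie outside $J$. At least $2r$ of these are on the same side of $J$. By Eq.(26), $r$ of those have $V\le28\beta m^2/r$. Their convex hull $I$ is disjoint from $J$, satisfies the same bound on $V$, and has length at least $we^{-28m^2/r^2}$.

Eq.(24) holds for every interval. On $\Omega$, therefore, the conditional probability that $J$ is empty, given the other eigenvalues, is at least

$$
\exp\left[-\frac{42\beta m^4}{r^2}-\frac{28\beta m^3}r-5\beta m^2\right]\ge\exp\left[-\frac{75\beta m^4}{r^2}\right].
$$

Averaging gives

$$
\delta F[J]\le\ln m+\frac{75\beta m^4}{r^2}.
$$

Finally $\ln m\le\beta m^2$, $m\le3\mathcal N$ and $r\ge\mathcal N(1-\mathcal N/N)/16$. This yields Eq.(7) and completes the proof of Theorem 3. ∎

## 6. Conclusions

For fixed $\beta$, $J$ and $K$, the infimum of $\delta F[J]$ over all $N$ and all weights with $\mathcal N[K]\ge Q$ is

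$$
\frac{\beta Q^2}{2C}+O(Q\ln Q),\qquad Q\to\infty .
$$

The charging energy is thus, to leading order, the least possible cost of a gap. The proportionality (2) is false for general weights. It holds for convex potentials, up to absolute constants, when $\max(24,2/\beta)\le\mathcal N[J]\le N/2$.

We have not determined the coefficient of $Q\ln Q$ in the extremal problem: the lower bound has $-3\beta/2$ and the example has $2-\beta$. No attempt has been made to optimize the constants in Theorem 3, and that theorem does not cover the Laguerre potential with $-1<\alpha<0$.

## Appendix A. Reduction to Weights of Finite Support

Write $d\mu=\varphi\,d\nu$, with $\nu$ a probability measure and $\varphi$ positive and finite. Let $t_1,t_2,\dots$ be independent samples from $\nu$, and put

$$
\mu_M=\frac1M\sum_{i\le M}\varphi(t_i)\,\delta_{t_i}.
$$

Let $f$ be bounded, measurable and symmetric. Since $e^{-W}$ vanishes at coincident points, $\int fe^{-W}d\mu_M^{\otimes N}$ is a U-statistic with integrable kernel, multiplied by a factor tending to $1$. Such a statistic converges almost surely to its mean, by Hoeffding's strong law [15, §5.4]. Here the mean is $\int fe^{-W}d\mu^{\otimes N}$.

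Take $f=1$, $f=\mathbf 1\{n(J)=0\}$ and $f=\min(g,R)$. Eq.(8) for $\mu_M$ then gives $\delta F[J]\ge\beta\,\mathbb E\min(g,R)$ for $\mu$. Letting $R\to\infty$ proves Eq.(8) in general.

## Appendix B. The Interaction of the Counter Charges

We prove Eq.(16). On the negative axis the logarithmic kernel is

$$
-\ln|e^\tau-e^{\tau'}|=-\frac{\tau+\tau'}2-\frac{|\tau-\tau'|}2+L(\tau-\tau').
$$

Each $f_i$ has total mass zero, so the first term does not contribute. The second contributes $\int F_iF_j\,d\tau$ to $\langle f_i,f_j\rangle$, where $F_i(\tau)=f_i(-\infty,\tau]$.

Decompose $F_i=r_i+s_i$, with

$$
r_i=\int_{-\infty}^{\tau-\theta_i}\kappa(v)\,dv-\mathbf 1\{\tau\ge\theta_i\},\qquad s_i=\mathbf 1\{\tau\ge\theta_i\}-\mathbf 1\{\tau\ge\tau_i\},
$$

and put $r=\sum|r_i|$ and $s=\sum|s_i|$.

Both $\theta_i$ and $\tau_i$ increase with $i$. At a given $\tau$ the nonzero $s_i$ therefore have the same sign, and $|\sum F_i|\ge s-r$. It follows that $(\sum F_i)^2\ge s-2r$: this is trivial if $s=0$, and for $s\ge1$ it follows from $v^2\ge2|v|-1$. Also $\sum F_i^2\le s+r$, because $|F_i|\le1$. Hence

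$$
\sum_{i\ne j}\int F_iF_j\,d\tau\ge-3\int r\,d\tau=-3n\int|v|\,\kappa(v)\,dv\ge-\frac{24}\pi\,n, \tag{B1}
$$

where we used $\kappa(v)\le e^{-|v|/2}/\pi$.

For the third term, split the integral in Eq.(12) at $1/n$. This gives $L=L_0+L_1$, with $L_0$ coming from $(0,1/n)$ and both parts nonnegative.

Since $k(v)\le v^{-2}$, we have $\int L_0\le1/n$. Also $\kappa\le1/2\pi$. Dropping the two positive terms in the $L_0$-energy of $f_i$ against $f_j$, we see that this energy is at least $-1/\pi n$. The total contribution of $L_0$ is therefore at least $-n/\pi$.

The kernel $L_1$ is a mixture of triangle functions, and so is positive definite. Its off-diagonal sum is at least minus its diagonal sum. As $\int L=\pi^2/3$, each diagonal term is at most $L_1(0)+\pi/6$, where

$$
L_1(0)=L(1/n)+\frac{1/n}{e^{1/n}-1}\le\ln(n+1)+1 .
$$

Adding these estimates to Eq.(B1),

$$
\sum_{i\ne j}\langle f_i,f_j\rangle\ge-n\left[\ln n+\ln2+1+\frac\pi6+\frac{25}\pi\right]\ge-n\ln n-11n .
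$$

## Appendix C. Point Charges and Capacitance

We prove Eq.(18) for $n\ge2$. Translate $\theta$ so that $K$ becomes $[0,l]$, and let $\rho$ be the minimizer in Eq.(3). For $v>0$ the function $G$ is decreasing and $|vG'(v)|=v/(2\sinh(v/2))\le1$. Thus

$$
G(\lambda v)\le G(v)+\ln(1/\lambda),\qquad0<\lambda\le1. \tag{C1}
$$

Let $\rho_i$ be the image of $\rho$ under

$$
\theta\mapsto\left(1-\frac1n\right)\theta_i+\frac{(i-1)l+\theta}{n^2}.
$$

Each $\rho_i$ is supported in $[0,l]$. By Eq.(C1) its Green energy is at most $1/C+2\ln n$. For $i<j$, the supports of $\rho_i$ and $\rho_j$ are at least $(1-1/n)(\theta_j-\theta_i)$ apart.

Applying Eq.(3) to $\frac1n\sum\rho_i$, and using Eq.(C1) again,

$$
\frac{n^2}C\le2\sum_{i<j}G(\theta_j-\theta_i)+n(n-1)\ln\frac n{n-1}+n\left(\frac1C+2\ln n\right).
$$

The middle term is at most $n$, and Eq.(18) follows.
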